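# The Price of Bounded Rewards in Competitive Games: A Doubly Exponential Lower Bound for Entropy-Regularized Inverse Game Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium play determines a game's rewards only up to a feasible set. For entropy-regularized zero-sum linear Markov games, Liao, Zhu, Fang, Yang and Tarokh (2026) estimate such a set at rate $T^{-1/2}$ from $T$ episodes. Their model assumes rewards in $[0,1]$, but their set ignores this bound. We determine the cost of enforcing it. For horizon $H$, every estimator of the resulting sharp set has worst-case error at least of order $T^{-1/2^{H+1}}$, even with one state and three actions per player. Constant accuracy therefore requires a number of episodes doubly exponential in $H$. The exponent is exact. Under mild conditions, every game has an integer degree $k\le H$ such that its optimal confidence set converges at rate $T^{-1/2^{k+1}}$. Every degree occurs, and one convex procedure attains all of these rates without knowing $k$. For $2\times2$ matrix games, we also show that the sharp set has no uniformly consistent estimator, in contrast with recent results for Nash play.

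## 1 Introduction

Inverse game theory infers rewards from observed strategic behavior. Since many rewards explain the same behavior, a common goal is to recover all of them (Metelli et al., 2023; Barbara et al., 2026). Liao et al. (2026) pursue this goal for players who follow a quantal response equilibrium (QRE) of a linear Markov game. They obtain the Hausdorff rate $T^{-1/2}$, up to logarithms.

Their model has two normalizations: rewards lie in $[0,1]$, and the parameter of each Q-function lies in a Euclidean ball. Their feasible set imposes only the second. It can therefore be large, and contain negative rewards, even when the model admits just one explanation of the observed play. The natural improvement is to recover the *sharp* set, which consists of exactly the rewards that the model allows.

This improvement meets two obstacles. (i) Entropy regularization fixes the scale of the rewards, so a reward slightly outside $[0,1]$ cannot be repaired by rescaling it. (ii) Through the Bellman equation, the reward bound links the balls of consecutive steps. We show that each link can take the square root of the statistical error.

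### 1.1 Motivating Applications

**Security and Competition.** Detection probabilities, winning probabilities and market shares all have a known range. An analyst would want to discard explanations that leave it.

**Measuring Strategic Interaction.** One equilibrium says little about how one player's action changes the return to the other's. Bounds on such interaction effects rest on the normalizations. The hard-to-learn quantity in our main example is an effect of this kind.

### 1.2 Major Contributions

- **A doubly exponential lower bound.** Accuracy $\epsilon\le1/28$ requires more than $\eta^{-2}(28\epsilon)^{-2^{H+1}}$ episodes, where $\eta$ is the regularization parameter (Theorem 3.3). A similar bound holds with tabular features and no discounting (Proposition 3.4).
- **The optimal rate at each game.** We give matching upper and lower bounds of order $T^{-1/2^{k+1}}$ for confidence sets, and show that every $k\in\{0,\dots,H\}$ occurs (Theorem 3.8).
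- **The role of a margin.** If some feasible reward satisfies the normalizations with margin $\Delta$, the error is $\mathcal O(1/(\Delta\sqrt T))$ (Proposition 3.10). This order is minimax optimal already for $2\times2$ games (Theorem 2.1).

### 1.3 Related Work

**Feasible Sets in Inverse Reinforcement Learning and Games.** Without regularization, Metelli et al. (2023) show that the tabular set of bounded feasible rewards has sample complexity polynomial in $H$. They also give restricted reward classes for which the set is discontinuous in the transitions. Our lower bounds hold with known transitions. Barbara et al. (2026) obtain optimal rates for bounded payoff matrices under Nash play. Exact Nash play is unlearnable in general, but about $n/\epsilon^2$ samples suffice for $n$ actions once the nonzero action probabilities are bounded below. Theorem 2.1 shows that this condition does not suffice under QRE play. Other work studies regularization as a remedy for equilibrium ambiguity (Freihaut and Ramponi, 2024), or estimates a single selected reward (Belomestny et al., 2025).

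**Error Bounds.** Chains of inequalities $y_h^2\le y_{h+1}$ are a classical source of instability in convex programming, associated with Khachiyan (see also Sturm, 2000). Wang and Pang (1994) prove error bounds with exponent $2^{-k}$ for convex quadratic systems, and Yi et al. (2026) extend them. Bartelt and Li (2000) show that the exact exponent has this form for elliptic quadratic systems. Our Lemma C.1 is a version of these results, proved in the style of facial reduction (Borwein and Wolkowicz, 1981). Our contribution is to produce the chain from the standard normalizations of a Markov game, and to turn the exponent into a statistical limit for all procedures.

**Partial Identification.** Chernozhukov et al. (2007) derive upper bounds on Hausdorff rates from growth conditions. Kaido et al. (2022) relate such conditions to constraint qualifications. We determine the optimal rates in a model where these qualifications can fail.

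**Paper Organization.** Section 2 treats matrix games and Section 3 treats Markov games. Section 4 evaluates the lower bound, and Section 5 concludes. Proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\mathcal H$ for Shannon entropy. The point-to-set distance $\operatorname{dist}$ is Euclidean for parameters and uses the sup norm for rewards. The Hausdorff distance between reward sets in the sup norm is $D$.

## 2 Entropy-Regularized Zero-Sum Matrix Games

### 2.1 Problem Formulation

For $Q\in\mathbb R^{m\times n}$ and a known $\eta>0$, let
$$f_Q(\mu,\nu)=\mu^\top Q\nu+\eta^{-1}\mathcal H(\mu)-\eta^{-1}\mathcal H(\nu).$$
The QRE (McKelvey and Palfrey, 1995) is the unique saddle point of $\max_\mu\min_\nu f_Q$, and $\operatorname{val}(Q)$ is its value. Fix baseline actions $a_0,b_0$. For fully mixed $(\mu,\nu)$, let $E^{\mu,\nu}(Q)$ be the vector with entries
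$$\big(Q(a,\cdot)-Q(a_0,\cdot)\big)\nu-\frac1\eta\log\frac{\mu(a)}{\mu(a_0)},\qquad \big(Q(\cdot,b)-Q(\cdot,b_0)\big)^\top\mu+\frac1\eta\log\frac{\nu(b)}{\nu(b_0)}.$$
Then $(\mu,\nu)$ is the QRE of $Q$ exactly when $E^{\mu,\nu}(Q)=0$. We observe $N$ independent action pairs from the QRE, and our target is
$$\mathcal Q^\sharp(Q)=\{Q'\in[0,1]^{m\times n}: Q'\text{ has the same QRE as }Q\}.$$

### 2.2 Minimax Rate

**Theorem 2.1 (Minimax rate with a margin).** *Fix $\eta>0$. There are $c,C>0$, depending only on $\eta$, with the following property. Let $N\ge1$, $\Delta\in[0,1/4]$ and $\varepsilon=\min\{1,1/(\Delta\sqrt N)\}$, with $\varepsilon=1$ if $\Delta=0$. Every estimator satisfies*
$$\sup_{Q\in[\Delta,1-\Delta]^{2\times2}}\Pr\big(D(\widehat{\mathcal Q},\mathcal Q^\sharp(Q))\ge c\varepsilon\big)\ge\frac13 .$$
*Some estimator has error at most $C\varepsilon$ with probability at least $0.99$ at every such $Q$.*

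*Proof.* Given in Appendix A.

At $\Delta=0$, no sample size gives uniform accuracy, although every action has probability at least $1/(1+e^\eta)$. Guarantees for the sharp set must therefore depend on the game. We next show that in Markov games even the exponent does.

## 3 Entropy-Regularized Zero-Sum Markov Games

### 3.1 Background and Problem Formulation

Fix a set of $S$ states, action sets of sizes $m$ and $n$, a horizon $H$, an initial distribution, a discount $\gamma\in(0,1]$ and a radius $R>0$. Fix features $\phi(s,a,b)$ that span $\mathbb R^d$ and satisfy $\|\phi\|\le1$. A game $G=(r,\mathbb P)$ has equilibrium values
$$Q_h=r_h+\gamma\mathbb P_hV_{h+1},\qquad V_h(s)=\operatorname{val}(Q_h(s,\cdot,\cdot)),\qquad V_{H+1}=0.\tag{1}$$
At step $h$ and state $s$, the players use the QRE of $Q_h(s,\cdot,\cdot)$. We observe the states and actions of $T$ independent episodes, each with law $\mathsf P_G$.

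**Assumption 3.1 (Linear model; Liao et al., 2026).** For every $h$,
$$r_h=\phi^\top\omega_h\in[0,1],\qquad \mathbb P_h(s'\mid\cdot)=\phi^\top\pi_h(s'),\qquad Q_h=\phi^\top\theta_h,$$
where $\|\theta_h\|\le R$ and $\|\sum_{s'}\pi_h(s')\|\le\sqrt d$.

Let $\mathfrak M$ be the class of these games. Given $\mathbb P$, any $\theta=(\theta_h)_{h\le H}$ defines a game $G[\theta]$: set $Q_h=\phi^\top\theta_h$ and solve (1) for $r$. This reward is automatically linear in $\phi$.

Let $z=(\mu,\nu,\mathbb P)$ collect policies and transitions. With $Q_h=\phi^\top\theta_h$, define two affine maps of $\theta$:
$$E^z_h(\theta)=\big(E^{\mu_h(s),\nu_h(s)}(Q_h(s))\big)_s,\qquad r^z_h(\theta)=Q_h-\gamma\mathbb P_hV^z_{h+1},$$
where $V^z_h(s)=f_{Q_h(s)}(\mu_h(s),\nu_h(s))$ and $V^z_{H+1}=0$. Backward induction shows that $r^z$ is injective.

**Definition 3.2 (Feasible and sharp sets).** Let $z$ consist of the QRE and transitions of $G$, and let $\mathbb U$ be the cube of rewards with all entries in $[0,1]$. Define
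$$\mathcal R(G)=\{r^z(\theta):E^z(\theta)=0,\ \max_h\|\theta_h\|\le R\},\qquad \mathcal R^\sharp(G)=\mathcal R(G)\cap\mathbb U.$$
Let $\Theta^\sharp$ be the preimage of $\mathcal R^\sharp(G)$ under $r^z$.

Liao et al. estimate $\mathcal R(G)$. The set $\mathcal R^\sharp(G)$ consists of exactly those $r$ for which $(r,\mathbb P)$ lies in $\mathfrak M$ and has the same QRE as $G$.

The equilibrium equations alone never identify $\theta_h$. Indeed, $\phi^\top\sum_{s'}\pi_h(s')\equiv1$, so the features can express a constant shift of $Q_h$. Both sets therefore always depend on the normalizations.

### 3.2 A Doubly Exponential Lower Bound

**Theorem 3.3 (Lower bound).** *Let $H\ge1$, $R\ge1$ and $\eta>0$. There is a model with $S=1$, $m=n=d=3$ and $\gamma=1/2$ that contains games $G_\tau$, $\tau\in[0,1]$, whose rewards $r^\tau$ satisfy:*

1. *$\mathcal R^\sharp(G_0)=\{r^0\}$ and $\|r^\tau-r^0\|_\infty\ge\tau/14$.*
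2. *$\mathrm{KL}(\mathsf P_{G_0}\|\mathsf P_{G_\tau})\le10^{-4}\eta^2\tau^{2^{H+1}}$.*
3. *$D(\mathcal R(G_\tau),\mathcal R(G_0))\le R^2\tau^{2^H}$.*

*Consequently, for $\tau=\min\{1,(\eta^2T)^{-1/2^{H+1}}\}$, every estimator satisfies*
$$\max_{G\in\{G_0,G_\tau\}}\Pr\nolimits_G\Big(D(\widehat{\mathcal R},\mathcal R^\sharp(G))\ge\frac{\tau}{28}\Big)\ge0.49 .$$

*Proof.* Given in Appendix B.1.

In $G_0$, the half-space $r_h\ge0$ touches the ball of step $h$ at one point. Moving the half-space by $\epsilon$ opens a cap of width about $\sqrt\epsilon$. The value $V_h$ varies across this cap, which moves the half-space of step $h-1$ by about $\sqrt\epsilon$. This repeats $H$ times.

These games meet the coverage and nonsingularity assumptions of Liao et al., and every action has probability at least $e^{-\eta}/3$. By part 3, their original feasible sets are extremely close. The theorem is thus consistent with a fast rate for $\mathcal R$, and the whole difficulty comes from intersecting with $\mathbb U$.

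The phenomenon does not need special features, discounting or an opponent.

**Proposition 3.4 (Tabular lower bound).** *For each $H\ge3$, there is a model with one-hot features, $S=2$, $m=1$, $n=2$, $\gamma=1$ and known deterministic transitions in which the following holds. Every estimator of $\mathcal R^\sharp$ has error at least $T^{-1/2^H}/20$, with probability at least $0.49$, at some game. The constants $\eta$ and $R$ do not depend on $H$.*

*Proof.* Given in Appendix B.2.

### 3.3 Learning the Sharp Set from Actions

In $\mathfrak M$, all action probabilities are at least $\xi=e^{-2\eta R}/\max\{m,n\}$. Put $L=3R+3/(\eta\xi)$. The following procedure adapts the residual-threshold method of Liao et al.

**Algorithm 1** (Confidence set for $\mathcal R^\sharp$ at level $1-\delta$)

1. Let $N_{\min}$ be the smallest visit count of a tuple $(h,s,a,b)$. If it is zero, set $\kappa=\infty$ and return $\mathbb U$.
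2. Compute the empirical policies and transitions. Replace each policy by its Euclidean projection onto the distributions with entries at least $\xi$. Call the result $\hat z$.
3. Set $\kappa=L\sqrt{\max\{S,m,n\}/N_{\min}}\,\big(1+\sqrt{\log(3HSmn/\delta)}\big)$.
4. Return the following convex set, or $\mathbb U$ if it is empty:
$$\widehat{\mathcal R}=\big\{r\in\mathbb U:\ \exists\,\theta\text{ with }\max_h\|\theta_h\|\le R,\ \|E^{\hat z}(\theta)\|_\infty\le\kappa,\ \|r-r^{\hat z}(\theta)\|_\infty\le\kappa\big\}.$$

### 3.4 Theoretical Guarantees

Write $\Theta^\sharp=\{\theta:g_i(\theta)\le0\text{ for all }i\}$. The functions $g_i$ are the $\|\theta_h\|^2-R^2$ and the entries of $\pm E^z$, $-r^z$ and $r^z-1$.

**Definition 3.5 (Degree).** Take $\bar\theta$ in the relative interior of $\Theta^\sharp$, and set
$$K_0=\{v:\nabla g_i(\bar\theta)^\top v\le0\text{ whenever }g_i(\bar\theta)=0\}.$$
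A cone $K$ *pins* step $h$ if $\|\bar\theta_h\|=R$ and $\bar\theta_h^\top v_h=0$ for all $v\in K$. Let
$$K_{j+1}=\{v\in K_j:v_h=0\text{ for every }h\text{ pinned by }K_j\}.$$
The *degree* of $G$ is the least $k$ with $K_{k+1}=K_k$.

Each strict decrease requires a newly pinned step, so $k\le H$. By Lemma C.1, $k$ does not depend on $\bar\theta$. Without the balls, the degree would be $0$. Without the cube, the steps would decouple and it would be at most $1$.

**Assumption 3.6 (Coverage).** Under $G$, every state has probability at least some $\rho>0$ at every step.

**Assumption 3.7 (Nondegeneracy).** Some $\theta^\circ$ satisfies $\max_h\|\theta^\circ_h\|<R$, $0<r^z(\theta^\circ)<1$ entrywise, and $E^z(\theta^\circ)\ne0$.

The point $\theta^\circ$ does not explain the observed play, so Assumption 3.7 imposes no margin on the sharp set.

**Theorem 3.8 (Optimal rate at each game).** *Fix $\delta\in(0,1/4)$, and let $G\in\mathfrak M$ have degree $k$. The constants $c_G,C_G>0$ below do not depend on $T$.*

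1. *The output of Algorithm 1 contains $\mathcal R^\sharp(G)$ with probability at least $1-\delta$.*
2. *Under Assumption 3.6, it satisfies $D(\widehat{\mathcal R},\mathcal R^\sharp(G))\le C_GT^{-1/2^{k+1}}$ with probability at least $1-2\delta$.*
3. *Let $\widetilde{\mathcal R}$ be any procedure that contains the true reward with probability at least $1-\delta$ at every game in $\mathfrak M$ with the transitions of $G$. Under Assumption 3.7, for all large $T$,*
$$\Pr\nolimits_G\big(D(\widetilde{\mathcal R},\mathcal R^\sharp(G))\ge c_GT^{-1/2^{k+1}}\big)\ge0.99-\delta .$$
4. *In the model of Theorem 3.3, each $k\in\{0,\dots,H\}$ is the degree of a game satisfying both assumptions.*

*Proof.* Given in Appendix B.3.

Under these assumptions, the possible optimal rates are exactly $T^{-1/2},T^{-1/4},\dots,T^{-1/2^{H+1}}$. In particular, the exponent in Theorem 3.3 is attained. The lower bound in part 3 holds at one fixed game, and it requires coverage only of the true reward.

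The next result shows that Assumption 3.7 excludes very little.

**Proposition 3.9 (Nondegeneracy for all but finitely many radii).** *Fix $\mathbb P$ and all model constants except $R$. Suppose that the games $G[\theta]$ do not all have the same QRE. Then, for all but finitely many $R$, every game in $\mathfrak M$ with transitions $\mathbb P$ satisfies Assumption 3.7.*

*Proof.* Given in Appendix B.4.

The slow exponents occur only when the normalizations bind. A margin restores the parametric rate.

**Proposition 3.10 (Error with a margin).** *Suppose that some $\theta^*\in\Theta^\sharp$ has $\max_h\|\theta^*_h\|\le R-\Delta$ and $\Delta\le r^z(\theta^*)\le1-\Delta$, where $\Delta>0$. Let $\sigma>0$ satisfy $\operatorname{dist}(\theta_h,\{E^z_h=0\})\le\|E^z_h(\theta)\|_\infty/\sigma$ for all $h$ and $\theta$. Then, with probability at least $1-\delta$,*
$$D(\widehat{\mathcal R},\mathcal R^\sharp(G))\le(4+8/\sigma)\,\kappa/\Delta .$$

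*Proof.* Given in Appendix B.5.

## 4 Numerical Illustration

By Theorem 3.3, guaranteeing error below $\epsilon\le1/28$ with probability $2/3$ requires $T>\eta^{-2}(28\epsilon)^{-2^{H+1}}$. The table evaluates this bound, rounded down, at $\epsilon=0.01$ and $\eta=0.5$. For scale, the experiments of Liao et al. use $\eta=0.5$ and $H=6$, on a different game.

| $H$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Episodes required | $650$ | $10^5$ | $10^9$ | $10^{18}$ | $10^{35}$ | $10^{71}$ |

## 5 Conclusion

The parametric rate for feasible rewards in entropy-regularized Markov games does not extend to the sharp set. When the reward bound and the norm bound both bind, each step of the horizon can halve the exponent. The degree counts these halvings exactly, and Algorithm 1 adapts to it. We have not optimized the dependence of the upper bounds on $S$, $m$, $n$ or $\eta$.

## Appendix A: Proof for Matrix Games

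We prove Theorem 2.1.

**The family.** Let $\Lambda(x)=1/(1+e^{-x})$ and $w=1/2-\Delta$. For $t\in[0,1/4]$, set
$$Q^t=\begin{pmatrix}1-\Delta&\frac12+t\\ \frac12-t&\Delta\end{pmatrix}\in[\Delta,1-\Delta]^{2\times 2}.$$
Its rows differ by the constant $w+t$ and its columns by $w-t$. Its QRE therefore has $\mu_1=\Lambda(\eta(w+t))$ and $\nu_2=\Lambda(\eta(w-t))$. Hence $\mu_1-\nu_2\ge c_0t$, where $c_0=2\eta\Lambda'(\eta)$.

**Separating the sets.** A matrix $Q$ has this QRE exactly when
$$(Q_{11}-Q_{21})\nu_1+(Q_{12}-Q_{22})\nu_2=w+t,\qquad (Q_{11}-Q_{12})\mu_1+(Q_{21}-Q_{22})\mu_2=w-t.$$
Let $I(Q)=Q_{11}+Q_{22}-Q_{12}-Q_{21}$. Adding the equations gives
$$Q_{11}-Q_{22}+(\mu_1-\nu_2)I(Q)=1-2\Delta .$$
Suppose $t>0$ and $t\ge8\Delta/c_0$. Since $Q_{11}-Q_{22}\le1$, every $Q\in\mathcal Q^\sharp(Q^t)$ then has $I(Q)\ge-1/4$.

At $t=0$, write $p=\mu_1=\nu_2$. The matrix
$$Q^0+\frac12\begin{pmatrix}0&1-p\\p&0\end{pmatrix}$$
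solves both equations, has entries in $[0,1]$, and has $I=-1/2$. As $I$ is $4$-Lipschitz in the sup norm,
$$D(\mathcal Q^\sharp(Q^0),\mathcal Q^\sharp(Q^t))\ge1/16\quad\text{whenever }t>0\text{ and }t\ge8\Delta/c_0.\tag{2}$$

**Lower bound.** Put $s=\min\{1/4,1/(2\eta)\}/\sqrt N$. If $|t-t'|\le s$, the two samples have KL divergence at most $N\eta^2s^2/4\le1/16$. By Lemma D.1, it suffices to find such a pair whose sharp sets are at distance of order $\varepsilon$.

If $8\Delta/c_0\le1/4$, let $t_*=\max\{s,8\Delta/c_0\}$. Divide $[0,t_*]$ into at most $2t_*/s$ intervals of length at most $s$. By (2) and the triangle inequality, the sets at the ends of some interval are at least $s/(32t_*)$ apart. This is of order $\varepsilon$.

Otherwise $\varepsilon\le32/(c_0\sqrt N)$, and we use the pair $0,s$. By Lemma C.2 and Pinsker's inequality, changing a matrix by $e$ in sup norm changes $\mu_1$ by at most $\sqrt2\eta e$. Here $\mu_1$ changes by at least $c_0s/2$. The two sets are thus at least $c_0s/(2\sqrt2\eta)$ apart.

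**Upper bound.** Apply Proposition 3.10 with $H=S=1$, one-hot features, $R=3$ and $\delta=0.005$. Subtracting the two residuals from the non-baseline row and column makes $E^z$ vanish, so we may take $1/\sigma=2\sqrt2$. By (7) below, $\kappa=\mathcal O(N^{-1/2})$ with probability $1-\delta$ once $N$ exceeds a constant depending on $\eta$. For smaller $N$, or when $\varepsilon=1$, use $D\le1$. ∎

## Appendix B: Proofs for Markov Games

### B.1 Proof of Theorem 3.3

**Step I: The model.** Let $a,b\in\{-1,0,1\}$, $\beta=\sqrt{2R^2-1}\ge1$, and
$$\phi(a,b)=\frac1{\sqrt3}\Big(1,\ -\frac{1+ab}2,\ \frac1\beta\Big(ab+\frac{a^2-b^2}2\Big)\Big).$$
These features span $\mathbb R^3$ and have norm at most $1$. The only transition is represented by $\pi_h=(\sqrt3,0,0)$.

Write $\theta=(p,y,\beta\alpha)$. Then
$$\sqrt3\,Q(a,b)=\Big(p-\frac y2\Big)+\Big(\alpha-\frac y2\Big)ab+\frac\alpha2(a^2-b^2).$$
The distribution proportional to $\exp(\eta\alpha a^2/(2\sqrt3))$ has mean zero, so it is each player's quantal response when the other uses it. It is therefore the QRE policy of both. In particular, the QRE determines $\alpha$ and does not depend on $(p,y)$. The two entropies cancel, giving $\operatorname{val}(Q)=(p-y/2)/\sqrt3$.

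With $p_{H+1}=y_{H+1}=0$, equation (1) gives
$$\sqrt3\,r_h(1,-1)=p_h-\alpha_h-\frac{p_{h+1}}2+\frac{y_{h+1}}4,\tag{3}$$
$$\sqrt3\,\big(r_h(1,1)-r_h(1,-1)\big)=2\alpha_h-y_h.\tag{4}$$
If $0\le y_h\le\alpha_h$, then $r_h(1,-1)$ is a smallest entry of $r_h$ and $r_h(1,1)$ is a largest.

**Step II: The base parameters.** Starting from $p^*_{H+1}=0$, define $p_h^*,\alpha_h^*>0$ by
$$p_h^*=\alpha_h^*+p^*_{h+1}/2,\qquad (p_h^*)^2+\beta^2(\alpha_h^*)^2=R^2 .$$
To see that this is possible, let $\bar\alpha=R/\sqrt{4+\beta^2}\in[1/\sqrt5,1/\sqrt2]$, and suppose $0\le p^*_{h+1}\le2\bar\alpha$. The function $(\alpha+p^*_{h+1}/2)^2+\beta^2\alpha^2$ increases on $\alpha\ge0$. It is at most $R^2$ at $\bar\alpha$ and at least $R^2$ at $1/\sqrt2$. Hence a solution exists, with
$$\bar\alpha\le\alpha_h^*\le1/\sqrt2,\qquad 1/\sqrt2\le p_h^*\le2\bar\alpha,$$
and the induction continues.

**Step III: The games.** Define $G_\tau$ by
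$$y_h=\tfrac14\tau^{2^{h-1}},\qquad p_h=p_h^*-y_h^2,\qquad \alpha_h=\alpha_h^*\ \ (h<H),\qquad \alpha_H=\alpha_H^*-y_H^2.\tag{5}$$
We have $0\le y_h\le1/4\le\alpha_h\le\alpha_h^*$ and
$$p_h^2+y_h^2=(p_h^*)^2-y_h^2(2p_h^*-1-y_h^2)\le(p_h^*)^2,$$
so $\|\theta_h\|\le R$.

For $h<H$ we have $y_{h+1}=4y_h^2$, so (3) equals $y_{h+1}^2/2\in[0,1/32]$. For $h=H$ it equals $0$. By (4), every reward lies between $0$ and $(1/32+\sqrt2)/\sqrt3<1$. Thus $G_\tau\in\mathfrak M$.

**Step IV: Part 1.** Any element of $\Theta^\sharp$ for $G_0$ has $\alpha_h=\alpha_h^*$ for all $h$. Suppose it has $(p_{h+1},y_{h+1})=(p^*_{h+1},0)$. Nonnegativity of (3) gives $p_h\ge p_h^*$, and the ball gives $p_h^2+y_h^2\le(p_h^*)^2$. Hence $(p_h,y_h)=(p_h^*,0)$. Backward induction yields $\mathcal R^\sharp(G_0)=\{r^0\}$.

At $h=1$, the quantity (4) is smaller under $G_\tau$ than under $G_0$ by at least $\tau/4$. One of its two rewards therefore changes by at least $\tau/(8\sqrt3)\ge\tau/14$.

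**Step V: Part 2.** The policies differ only at step $H$. There, the natural parameter of the statistic $a^2\in\{0,1\}$ changes by $\eta y_H^2/(2\sqrt3)$ for each player. By Lemma D.1,
$$\mathrm{KL}(\mathsf P_{G_0}\|\mathsf P_{G_\tau})\le\frac{\eta^2y_H^4}{48}=\frac{\eta^2\tau^{2^{H+1}}}{12288}.$$
For the stated $\tau$, the samples are at total variation distance below $0.01$. Part 1 and Lemma D.1 now give the bound for all estimators.

**Step VI: Part 3.** Without the cube, $(p_h,y_h)$ ranges over the disc of squared radius $R^2-\beta^2\alpha_h^2$. Only the last disc changes. Its squared radius grows from $1/2$ by at most $\sqrt2\beta^2y_H^2$, so its radius grows by at most $\beta^2y_H^2$. The triples $(p_H,y_H,\alpha_H)$ in the two sets can thus be matched within distance $(\beta^2+1)\tau^{2^H}/16=R^2\tau^{2^H}/8$. Both $Q(a,b)$ and $\operatorname{val}(Q)$ are $1$-Lipschitz in this triple, which proves part 3. ∎

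### B.2 Proof of Proposition 3.4

**The model.** The initial state is uniform on $\{0,1\}$, and the state flips at every step. Let $b\in\{\pm1\}$, $\eta=4\log2$ and $R=\sqrt{10}/4$. Consider
$$4Q_h(0,b)=p_h+\alpha_hb,\qquad 4Q_h(1,b)=x_h .$$
The ball constraint is $p_h^2+\alpha_h^2+x_h^2\le5$. Put $\psi(\alpha)=\log_2(2^\alpha+2^{-\alpha})$, which lies in $[\alpha,\alpha+1]$ for $\alpha\ge0$. Then $4V_h(0)=p_h-\psi(\alpha_h)$ and $4V_h(1)=x_h-1$. For $h<H$,
$$4r_h(0,b)=p_h+\alpha_hb-x_{h+1}+1,\qquad 4r_h(1,b)=x_h+\psi(\alpha_{h+1})-p_{h+1}.$$

**The games.** Let $\tau\in[0,1/2]$ and $Q_H=0$. For $h<H$, set $x_h=-\tau^{2^{h-1}}$, $p_h=1-x_h^2$ and $\alpha_h=2$, except that $\alpha_{H-1}=2-x_{H-1}^2$. The ball constraints hold because $(1-x^2)^2+x^2\le1$ for $|x|\le 1$.

For $h<H$, substitution gives $r_h(0,-1)=0$, $r_h(0,1)=\alpha_h/2$ and $\psi(\alpha_{h+1})-p_{h+1}\in[1,3]$. Also $r_H=0$. All rewards therefore lie in $[0,1]$.

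**Separation.** Any element of $\Theta^\sharp$ at $\tau=0$ has the displayed form, with the same $\alpha_h$. It satisfies $x_H\ge0$, and also $p_h\ge1+x_{h+1}$ and $p_h^2+x_h^2\le1$ for $h<H$. Backward induction gives $(p_h,x_h)=(1,0)$ for $h<H$. Since $H\ge3$, this forces $4r_1(1,b)=\psi(2)-1$.

At $\tau$, this quantity is smaller by at least $\tau-\tau^4\ge7\tau/8$. The two sharp sets are thus at least $\tau/5$ apart.

**Indistinguishability.** The policies differ only at step $H-1$ in state $0$, which has probability $1/2$. The log-odds there change by $2\log2\cdot\tau^{2^{H-1}}$, so the KL divergence per episode is at most $\tau^{2^H}/8$. For $\tau=\frac12T^{-1/2^H}$, the total is at most $2^{-11}$. Lemma D.1 completes the proof. ∎

### B.3 Proof of Theorem 3.8

**Part 1.** An empirical distribution from $N$ draws has expected Euclidean error at most $N^{-1/2}$. By McDiarmid's inequality, the error exceeds $(1+\sqrt{\log(1/\delta')})/\sqrt N$ with probability at most $\delta'$. Projection onto a convex set containing the truth does not increase it.

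Apply this to the at most $3HSmn$ conditional distributions in $z$, conditionally on their visit counts. (The kernel $\mathbb P_H$ is not needed.) With probability at least $1-\delta$, either $N_{\min}=0$, or all of them have $\ell_1$ error at most $\epsilon=\kappa/L$.

In the second case, suppose $\max_h\|\theta_h\|\le R$, and put $B=R+\eta^{-1}\log(1/\xi)$. Replacing $z$ by $\hat z$ changes each entry of $E^z$ by at most $(2R+1/(\eta\xi))\epsilon$. It changes $V^z$ by at most $2B\epsilon$. Since $|V^z|\le B$, it changes $r^z$ by at most $3B\epsilon$. Therefore
$$\|E^{\hat z}(\theta)-E^z(\theta)\|_\infty\le\kappa,\qquad \|r^{\hat z}(\theta)-r^z(\theta)\|_\infty\le\kappa.\tag{6}$$
In either case, $\mathcal R^\sharp(G)\subseteq\widehat{\mathcal R}$.

**Part 2.** Each tuple is visited with probability at least $\rho\xi^2$. If $T\ge8\log(HSmn/\delta)/(\rho\xi^2)$, the Chernoff bound gives, with probability at least $1-\delta$,
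$$N_{\min}\ge\rho\xi^2T/2,\qquad\text{and hence}\qquad\kappa=\mathcal O(T^{-1/2}).\tag{7}$$
Take $r\in\widehat{\mathcal R}$ and its parameter $\theta$. By (6), $\|r-r^z(\theta)\|_\infty\le2\kappa$ and $g_i(\theta)\le2\kappa$ for all $i$. Lemma C.1(a) gives $\operatorname{dist}(\theta,\Theta^\sharp)=\mathcal O(\kappa^{1/2^k})$. Since $r^z$ is affine, $\operatorname{dist}(r,\mathcal R^\sharp)$ obeys a bound of the same order. With part 1, this proves the claim for large $T$. For the remaining $T$, use $D\le1$ and enlarge $C_G$.

**Part 3.** The curve of Lemma C.1(b) may leave the model, so we first move it back inside.

For $k\ge1$, take that curve $\theta(t)$, with $g_i(\theta(t))\le C_1t^{2^k}$. For $k=0$, take $\theta(t)=\bar\theta$ and $C_1=1$. Choose $\Delta>0$ so that $g_i(\theta^\circ)\le-\Delta$ for all ball and cube constraints. For small $t$, set
$$\lambda=2C_1t^{2^k}/\Delta,\qquad \tilde\theta=(1-\lambda)\theta(t)+\lambda\theta^\circ .$$
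By convexity, $g_i(\tilde\theta)\le-\lambda\Delta/2$ for the ball and cube constraints. Also $\|E^z(\tilde\theta)\|_\infty=\mathcal O(\lambda)$.

We further have $\operatorname{dist}(\tilde\theta,\Theta^\sharp)\ge ct$ for some $c>0$. For $k\ge1$, this holds because $\lambda=\mathcal O(t^2)$. For $k=0$, it holds because $E^z(\tilde\theta)=\lambda E^z(\theta^\circ)\ne0$, while $E^z$ vanishes on $\Theta^\sharp$.

Let $\tilde r$ be the reward of $G[\tilde\theta]$. Lemma C.2 gives $\|\tilde r-r^z(\tilde\theta)\|_\infty=\mathcal O(\lambda^2)$. This is below the slack $\lambda\Delta/2$ for small $t$, so $G[\tilde\theta]\in\mathfrak M$. Since $r^z$ is affine and injective, $\operatorname{dist}(\tilde r,\mathcal R^\sharp(G))\ge c't$ for some $c'>0$. By Lemma C.2 and the chain rule,
$$\mathrm{KL}(\mathsf P_G\|\mathsf P_{G[\tilde\theta]})\le H\eta^2\|E^z(\tilde\theta)\|_\infty^2=\mathcal O\big(t^{2^{k+1}}\big).$$
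Take $t=c''T^{-1/2^{k+1}}$, with $c''$ small enough that the samples are within total variation distance $0.01$. The event $\tilde r\in\widetilde{\mathcal R}$ has probability at least $1-\delta$ under $G[\tilde\theta]$, hence at least $0.99-\delta$ under $G$. On this event, $D(\widetilde{\mathcal R},\mathcal R^\sharp(G))\ge c't$.

**Part 4.** Use the base parameters of Appendix B.1 at the last $k$ steps, and $\theta_h=(0.9,0,0)$ before them. The earlier rewards are constants in $(0,1)$, so this game lies in $\mathfrak M$. A constraint active at $\bar\theta$ is active throughout $\Theta^\sharp$, by convexity. Only the last $k$ balls can therefore be active, and the degree is at most $k$.

If $k\ge1$, replace the last $k$ parameters by the family (5) for horizon $k$. Both players use the same mean-zero policy, so $V^z_h=(p_h-y_h/2)/\sqrt3$, and the ball and cube constraints still hold. The equilibrium residual is $\mathcal O(\tau^{2^k})$. By Step IV, the distance to $\Theta^\sharp$ is at least $\tau/4$. Lemma C.1(a) then forces the degree to be at least $k$.

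Assumption 3.6 is trivial with one state. Assumption 3.7 holds with $\theta_h^\circ=(0.9,0,u)$ for small $u>0$. ∎

### B.4 Proof of Proposition 3.9

The argument follows the approach of Bolte et al. (2018) to constraint qualifications.

In affine coordinates on the simplices, the Hessian of $f_Q$ has one negative definite and one positive definite diagonal block, so it is invertible. By the implicit function theorem, $\operatorname{val}$ is real analytic. The reward parameter of $G[\theta]$ is
$$\omega_h(\theta)=\theta_h-\gamma\sum_{s'}\pi_h(s')V_{h+1}(s').$$
This map is triangular, so it has an analytic inverse $\theta(\omega)$.

Let $\Omega$ be the compact polytope of parameters $\omega$ whose rewards lie in $\mathbb U$. It contains the parameter of the constant reward $1/2$. Put $\Phi(\omega)=\max_h\|\theta_h(\omega)\|^2$ on $\Omega$, and $\Phi=+\infty$ elsewhere. By Lemma D.3, $\Phi$ has finitely many critical values. Suppose $R^2$ is not one of them, and take a game in $\mathfrak M$ with parameters $\omega^*,\theta^*$.

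There is an $\omega\in\Omega$ such that $v=\theta'(\omega^*)(\omega-\omega^*)$ satisfies $v_h^\top\theta_h^*<0$ whenever $\|\theta_h^*\|=R$. Otherwise we would have $\Phi(\omega^*)=R^2$ and $\Phi(\omega)\ge R^2-o(\|\omega-\omega^*\|)$, so $R^2$ would be critical. Moving $\omega$ slightly toward the constant reward, we may assume $0<\phi^\top\omega_h<1$.

By Lemma C.2, $r^z$ is the first-order expansion at $\theta^*$ of the reward of $G[\theta]$. Hence
$$r_h^z(\theta^*+tv)=(1-t)\phi^\top\omega_h^*+t\phi^\top\omega_h .$$
For small $t>0$, the point $\theta^*+tv$ satisfies all ball and cube constraints strictly. By hypothesis the affine map $E^z$ is not identically zero, so a small perturbation also gives $E^z\ne0$. ∎

### B.5 Proof of Proposition 3.10

Work on the event from part 1 of Theorem 3.8, and assume $\kappa<\infty$. Take $r\in\widehat{\mathcal R}$ with parameter $\theta$. By (6), there is a $\theta'$ with $E^z(\theta')=0$ and $\|\theta_h'-\theta_h\|\le2\kappa/\sigma$ for all $h$.

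With $e=(2+4/\sigma)\kappa$, we have $\|r^z(\theta')-r\|_\infty\le e$ and $\|\theta'_h\|\le R+e$. For $\lambda=e/(e+\Delta)$, the point $(1-\lambda)\theta'+\lambda\theta^*$ lies in $\Theta^\sharp$. Its reward is within $e+\lambda\le2e/\Delta$ of $r$. Since $\mathcal R^\sharp\subseteq\widehat{\mathcal R}$, the claim follows. ∎

## Appendix C: Proof of Auxiliary Lemmas

**Lemma C.1 (Exact error bound; cf. Wang and Pang, 1994; Bartelt and Li, 2000).** *Let $k$ be as in Definition 3.5. There are $c,C>0$ such that:*

*(a) If $0<\epsilon\le1$ and $g_i(\theta)\le\epsilon$ for all $i$, then $\operatorname{dist}(\theta,\Theta^\sharp)\le C\epsilon^{1/2^k}$.*

*(b) If $k\ge1$, there is a curve $\theta(t)\to\bar\theta$ with $\max_ig_i(\theta(t))\le Ct^{2^k}$ and $\operatorname{dist}(\theta(t),\Theta^\sharp)\ge ct$ for all small $t>0$.*

*Proof.* Put $x=\theta-\bar\theta$ and $F=\Theta^\sharp-\bar\theta$. Each constraint active at $\bar\theta$ has the form $g_i=\ell_i(x)+\|A_ix\|^2$, where $\ell_i$ is linear and $A_ix$ is either $0$ or a block $x_h$. Let $J_j$ be the set of active indices with $\ell_i\equiv0$ on $K_j$. These sets increase with $j$, and
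$$K_{j+1}=K_0\cap\bigcap_{i\in J_j}\ker A_i .$$
If $v$ is in the relative interior of $K_j$, then $\ell_i(v)<0$ for every active $i\notin J_j$.

**(a)** We show by induction that $\operatorname{dist}(x,K_j)=\mathcal O(\epsilon^{1/2^j})$. Since $\ell_i(x)\le\epsilon$, Lemma D.2 gives the case $j=0$. Given case $j$, each $i\in J_j$ has $|\ell_i(x)|=\mathcal O(\epsilon^{1/2^j})$. Hence $\|A_ix\|^2\le\epsilon-\ell_i(x)=\mathcal O(\epsilon^{1/2^j})$, and Lemma D.2 gives case $j+1$.

Next we show that $K_k$ equals $W=\operatorname{span}F$. Letting $\epsilon\to0$ gives $F\subseteq K_k$. As $0$ is in the relative interior of $F$, we get $W\subseteq K_k$. Conversely, let $v$ be in the relative interior of $K_k=K_{k+1}$. Each active $i$ has either $\ell_i(v)<0$, or $\ell_i(v)=0$ and $A_iv=0$. Thus $tv\in F$ for small $t>0$, and $K_k\subseteq W$.

Since $K_k$ is a subspace, all active indices lie in $J_k$, and all active constraints vanish on $W$. Let $x'$ be the projection of $x$ onto $W$. The ball constraints keep $x$ bounded, so $x'$ violates the inactive constraints by at most some $\epsilon'=\mathcal O(\epsilon^{1/2^k})$. These constraints have some slack $\Delta>0$ at $0$. By convexity, $\Delta x'/(\Delta+\epsilon')\in F$, which proves (a).

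**(b)** For $j<k$, choose $v_j$ in the relative interior of $K_j$, with $v_{k-1}\notin W$. This is possible because $K_{k-1}\ne K_k$. Choose $\zeta>0$ with $\ell_i(v_j)\le-\zeta$ for all active $i\notin J_j$, and put $B=(\sum_j\|v_j\|)^2$. Define
$$t_{k-1}=t,\qquad t_{j-1}=(B/\zeta)\,t_j^2,\qquad x(t)=\sum_{j<k}t_jv_j,$$
and $\theta(t)=\bar\theta+x(t)$. For small $t$, we have $t_0\le\dots\le t_{k-1}$, and the inactive constraints hold.

An active $i\notin J_{k-1}$ has $g_i\le-\zeta t+Bt^2\le0$. For any other active $i$, let $j$ be least with $i\in J_j$. Then $A_iv_l=0$ for $l>j$, so $\|A_ix\|^2\le Bt_j^2$. If $j\ge1$, then $\ell_i(x)\le-\zeta t_{j-1}=-Bt_j^2$, so $g_i\le0$. If $j=0$, then $g_i\le Bt_0^2=\mathcal O(t^{2^k})$.

Finally, $\operatorname{dist}(x(t),F)\ge t\operatorname{dist}(v_{k-1},W)-\mathcal O(t^2)$. ∎

**Lemma C.2 (Stability of the QRE; cf. Cen et al., 2021).** *Let $(\mu',\nu')$ be the QRE of $Q$. If $\|E^{\mu,\nu}(Q)\|_\infty\le\epsilon$, then*
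$$|f_Q(\mu,\nu)-\operatorname{val}(Q)|\le\eta\epsilon^2/2,\qquad \mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\nu\|\nu')\le\eta^2\epsilon^2 .$$

*Proof.* Write $Q\nu-\eta^{-1}\log\mu=c\mathbf 1+e$ with $\|e\|_\infty\le\epsilon$. For any $\tilde\mu$, Pinsker's inequality gives
$$f_Q(\tilde\mu,\nu)-f_Q(\mu,\nu)=(\tilde\mu-\mu)^\top e-\eta^{-1}\mathrm{KL}(\tilde\mu\|\mu)\le\eta\epsilon^2/2 .$$
The minimizer satisfies the symmetric statement. Applying these identities at $(\mu',\nu')$, where $e=0$, and the inequalities at $(\mu,\nu)$, we get
$$\operatorname{val}(Q)+\eta^{-1}\mathrm{KL}(\nu\|\nu')=f_Q(\mu',\nu)\le f_Q(\mu,\nu)+\eta\epsilon^2/2,$$
$$\operatorname{val}(Q)-\eta^{-1}\mathrm{KL}(\mu\|\mu')=f_Q(\mu,\nu')\ge f_Q(\mu,\nu)-\eta\epsilon^2/2 .$$
Both claims follow. ∎

## Appendix D: Auxiliary Lemmas from the Literature

**Lemma D.1 (Two-point method; Tsybakov, 2009, Chapter 2).** *Any two sample laws satisfy $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. If their targets are at least $2\epsilon$ apart, every estimator has error at least $\epsilon$ with probability at least $(1-\mathrm{TV})/2$ under one of them.*

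We use this together with an elementary bound. In an exponential family with a $\{0,1\}$-valued statistic, the log-partition function has second derivative at most $1/4$. Natural parameters that differ by $u$ therefore give $\mathrm{KL}\le u^2/8$.

**Lemma D.2 (Hoffman, 1952).** *For every matrix $A$, there is a constant $C$ such that $\operatorname{dist}(x,\{v:Av\le0\})\le C\|(Ax)_+\|_\infty$ for all $x$.*

**Lemma D.3 (Bolte et al., 2007).** *A lower semicontinuous, globally subanalytic function $\Phi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ has finitely many Clarke critical values. These include every finite value $\Phi(x)$ at which $\Phi(x')\ge\Phi(x)-o(\|x'-x\|)$ as $x'\to x$.*
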